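# The Least Chattering of Exact Sliding Mode Control under Fast Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chain of integrators, with measured state and a matched disturbance bounded by $\Delta$, is driven through a linear actuator with an unknown small time constant $\mu$. Chattering is measured, without noise, by the worst-case long-run variation of the control per unit time in excess of a fixed multiple of that of the disturbance. Consider any bounded causal controller that keeps the state bounded and, on the ideal plant, regains accuracy $\varepsilon$ in time about $T(\varepsilon)$ after any bounded history. Here $T$ is the inverse of an exponential, hyperexponential or similar convergence profile. For delays and lags with monotone step response, the chattering is proved to be at least $(2\Delta-o(1))/T(\mu)$. The constant $2$ is sharp: it is approached by a continuous, input-to-state stable control that does not know $\mu$ and has the usual higher order sliding accuracy. For hyperexponential convergence with rate $\kappa$, the least chattering is thus asymptotically $2\kappa\Delta/\ln\ln(1/\mu)$, whereas that of the existing delayed higher order controller grows at least like $1/\mu$.

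**Key words.** Higher order sliding mode control; Chattering; Parasitic dynamics; Hyperexponential convergence; Implicit Lyapunov function.

## 1. Introduction

Sliding mode control (SMC) and its higher order version (HOSMC) reject every matched disturbance below a known bound [1, 2]. With an actuator in the loop, the high gain needed for this exactness produces chattering. The effect has been studied one family of algorithms at a time: continuous SMC [3, 4], boundary layers [5], and homogeneous HOSMC, for which the accuracy and the harmfulness of the oscillations have been evaluated [6, 7]. These results do not say how much chattering is forced by exactness itself, when the controller may have arbitrary memory.

Delayed SMC [8] makes this question concrete. It uses memory to obtain a continuous control, and accepts hyperexponential instead of finite-time convergence. For its higher order version, Labbadi, Efimov and Fridman [9] studied input-to-state stability (ISS) with respect to noise and mismatched perturbations, and observed reduced chattering in simulations. The premise of that work is that convergence speed can be exchanged for chattering. The present paper determines the rate of this exchange.

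The mechanism can be seen on a double integrator with an input delay:
$$\dot x_1(t)=x_2(t),\qquad \dot x_2(t)=u(t-\mu)+d(t),\qquad |d(t)|\le\Delta .$$
To the controller, this is the ideal plant with the disturbance $e(t)=u(t-\mu)-u(t)+d(t)$. A small, rare and unpredictable $d$ keeps producing errors of order $\mu$. If $|e|\le\Delta$ held for longer than about $T(\mu)$, an exact controller would have to remove these errors. So $u$ must move by almost $\Delta$, and come back, once in every period $T(\mu)$. The converse is harder: one such pulse per period is enough.

The following is proved for integrator chains of any order with full state measurement.

* For monotone actuators, the least noise-free chattering of bounded exact controllers that keep the state bounded is asymptotically $2\Delta/T(\mu)$. For the other actuators considered, the same law holds up to a constant factor (Theorem 6).
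* The bound is approached by an implicit Lyapunov function (ILF) controller with a new memory rule, which is ISS and has accuracy $|x_i|=O(\mu^{n+1-i})$ (Theorems 5 and 6).
* Chattering cannot vanish with $\mu$ if recovery takes place in finite time, which confirms the premise of [8, 9]. However, the memory rule of [9] has chattering at least of order $1/\mu$ (Proposition 8).

Several ingredients come from earlier work. The feedback structure is that of [9, 10, 11], and total variation is used as a measure of chattering in [7]. Choosing between mirrored disturbances is a standard way to bound the *accuracy* of causal controllers; see [12, Proposition 1]. Adjustable boundary layers appear in [13], and zooming in [14]. Inferring a scale from the inconsistency of data with a known bound is the idea of the differentiator in [15]. The new points are the lower bound on *chattering* and its attainment.

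### Notation

* $|\cdot|$ is the Euclidean norm, $\|\cdot\|_\infty$ the supremum norm, and $\|\cdot\|_1$ the $L^1$ norm.
* $r_i=n+1-i$, $D(\lambda)=\operatorname{diag}\{\lambda^{r_i}\}_{i=1}^n$ and $G=\operatorname{diag}\{r_i\}_{i=1}^n$.
* Signals are Borel functions. In convolutions and variations they are extended by zero to $t<0$.
* $\operatorname{Var}(f;I)$ is the total variation on $I$, and $\operatorname{Var}_tf=\operatorname{Var}(f;(-\infty,t])$. Also $\operatorname{osc}(f;I)=\sup_If-\inf_If$.
* A signed measure $m$ on $\mathbb R_+$ has variation measure $|m|$ and norm $\|m\|=|m|(\mathbb R_+)$. We use the standard bounds $\operatorname{Var}_t(m*f)\le\|m\|\operatorname{Var}_tf$ and $\operatorname{Var}_t(g*f)\le\operatorname{Var}_\infty g\int_0^t|f|$.

## 2. Problem Statement

Consider the system
$$\dot x=Ax+b(v+d)+\delta,\qquad y=x+w,\qquad t\ge0,\tag{2.1}$$
where $x\in\mathbb R^n$, $Ax=(x_2,\dots,x_n,0)^\top$ and $b=(0,\dots,0,1)^\top$. The matched disturbance belongs to $\mathcal D=\{d:\|d\|_\infty\le\Delta\}$ with $\Delta>0$ known. The noise $w$ and the mismatched perturbation $\delta$ are bounded, and $b^\top\delta\equiv0$. The control $u$ acts through an actuator:
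$$v(t)=(m_\mu*u)(t)=\int_{\mathbb R_+}u(t-\mu s)\,m(ds).\tag{2.2}$$
The time constant $\mu\ge0$ is unknown, and $\mu=0$ gives the ideal plant. The shape $m$ belongs to the class $\mathcal A_M$ defined by
$$m(\mathbb R_+)=1,\quad\|m\|\le M,\quad\int s\,|m|(ds)\le M,\quad|m|([0,s])\le Ms\ \ (s\ge0).$$
The pure delay belongs to some $\mathcal A_M$. So does every stable strictly proper rational transfer function with unit static gain, with or without dead time. The actuator is *monotone* if $m\ge0$, that is, if its step response is nondecreasing; then $\|m\|=1$. Delays and cascades of first order lags are monotone.

A *controller* is a set $\mathcal C$ of input-output pairs $(y,u)$ on intervals $[0,t]$, closed under restriction. A pair on $\mathbb R_+$ belongs to $\mathcal C$ if all its restrictions do. This covers static, dynamic, delayed, hybrid and set-valued laws. A *solution* satisfies (2.1), (2.2) and $(y,u)\in\mathcal C$. It is *noise-free* if $w=\delta=0$.

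**Definition 1.** A controller is *admissible* if there are $\bar U,\mu_0>0$ such that:

* **(A1)** $|u|\le\bar U$ for all its pairs.
* **(A2)** For $\mu\le\mu_0$, noise-free solutions exist from every $x(0)$. Each can be continued from $[0,t]$ to any longer interval, for any continuation of $d$ in $\mathcal D$.
* **(A3)** For each $x(0)$, these solutions are bounded uniformly in $\mu\le\mu_0$ and $d\in\mathcal D$.

Property (A2) expresses causality. A *profile* is a convex, strictly decreasing $C^1$ function $\varphi$ on $\mathbb R_+$ with $\varphi(0)=1$ and $\varphi(\infty)=0$, whose inverse $T$ satisfies $T(\varepsilon/2)/T(\varepsilon)\to1$ as $\varepsilon\to0$. Then $T(C\varepsilon)\sim T(\varepsilon)$ for every $C>0$. Examples are $e^{-\kappa t}$ and $\exp(1-e^{\kappa t})$.

An interval is *nominal* for $(y,u)$ if $y$ solves $\dot y=Ay+b(u+e)$ on it for some $e$ with $|e|\le\Delta$.

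**Definition 2.** A controller is *$\varphi$-exact* if for every $R$ there is $\Theta$ such that
$$|y(t_1)|\le\Theta\,\varphi(t_1-t_0)\tag{2.3}$$
whenever $(y,u)\in\mathcal C$, $y$ is continuous, $|y|\le R$ on $[0,t_0]$, and $[t_0,t_1]$ is nominal. It is *finite-time exact* if, instead of (2.3), $y(t_1)=0$ whenever $t_1-t_0\ge\tau_R$, for some $\tau_R>0$.

Thus convergence must resume whenever the ideal conditions return. For a time-invariant retarded feedback, this follows from a convergence estimate that is uniform in $d\in\mathcal D$ and in bounded initial functions. The hyperexponential stability used in [8, 9] is an estimate of this kind.

Some variation of $u$ is needed just to follow $-d$. Only the excess is counted as chattering.

**Definition 3.** For $L\ge0$, the *chattering rate* of a controller with the actuator (2.2) is
$$\operatorname{Ch}_L(\mu)=\sup\ \limsup_{t\to\infty}\frac{\operatorname{Var}_tu-L\operatorname{Var}_td}{t}.$$
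The supremum is over noise-free solutions with $d\in\mathcal D$ of locally bounded variation.

The problem is to find how small $\operatorname{Ch}_L(\mu)$ can be as $\mu\to0$, for an admissible $\varphi$-exact controller and a weight $L$ that do not depend on $\mu$.

## 3. Preliminaries

### 3.1. ILF-based HOSMC

Fix $P\succ0$ and $K$, and put $A_K=A+bK$. Assume that
$$PG+GP\succ0,\qquad\zeta^\top P(A_K\zeta+be)<0\quad\text{if }\ \zeta^\top P\zeta=1,\ |e|\le\Delta .\tag{3.1}$$
Such gains exist. Indeed, by [10] or [11, Proposition 12], there are $P\succ0$ and $K$ with $PG+GP\succ0$ and $PA_K+A_K^\top P\prec0$. Replace $P$ by $sP$ with $s$ small. On the ellipsoid, the quadratic term in (3.1) stays below a fixed negative number, while the term containing $e$ is $O(\sqrt s)$. Note that (3.1) makes $A_K$ Hurwitz.

The ILF is defined by $V(0)=0$ and
$$x^\top D(V^{-1})PD(V^{-1})x=1\qquad(x\ne0).$$
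It is continuous, smooth away from zero, and satisfies $V(D(\lambda)x)=\lambda V(x)$ [10]. Its unit sublevel set is $\{x^\top Px\le1\}$, so $|x_i|\le CV(x)^{r_i}$. For a *floor* $\rho>0$, put
$$F(y,\rho)=KD\big(1/\max\{V(y),\rho\}\big)\,y.\tag{3.2}$$
Then $|F|\le U:=\max\{|K\zeta|:\zeta^\top P\zeta\le1\}$. The map $F$ is locally Lipschitz, and it is linear in $y$ on $\{V\le\rho\}$.

The delayed HOSMC of [9] is $u=F(y,\rho)$ with
$$\rho(t)=e^{1-\chi}\min\{V_t^*,(V_t^*)^\chi\},\qquad V_t^*=\max_{[t-\eta,t]}V(y),\qquad\chi>1,\ \eta>0.\tag{3.3}$$

### 3.2. Robust stability

Say that $(w,\delta)$ has *level* $\nu\ge0$ if $|w_i|\le\nu^{r_i}$ for all $i$, $|\delta_i|\le\nu^{r_i-1}$ for $i<n$, and $\delta_n=0$.

**Lemma 4.** *There are $\theta\in(0,1)$, $\gamma\in(0,\Delta]$, $c>0$ and $C_0\ge1$ with the following property. If $(w,\delta)$ has level $\nu$, $|e|\le\Delta+\gamma$ and $\rho>0$, then for all $\xi$*
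$$V(\xi+w)\le\theta^{-1}\max\{V(\xi),C_0\nu\},\tag{3.4}$$
$$V(\xi)\ge\max\{\theta\rho,C_0\nu\}\ \Rightarrow\ \nabla V(\xi)\big[A\xi+b(F(\xi+w,\rho)+e)+\delta\big]\le-c.\tag{3.5}$$

*Proof.* Let $\lambda=V(\xi)$, $\zeta=D(1/\lambda)\xi$, $\hat w=D(1/\lambda)w$ and $\hat\delta=\lambda D(1/\lambda)\delta$. By homogeneity, the derivative in (3.5) equals
$$\nabla V(\zeta)\big[A\zeta+b(F(\zeta+\hat w,\rho/\lambda)+e)+\hat\delta\big].$$
Here $V(\zeta)=1$, $\rho/\lambda\le1/\theta$, and all entries of $\hat w,\hat\delta$ are at most $1/C_0$ in modulus. On the compact set where $\hat w=\hat\delta=0$, $\rho/\lambda\in[0,1]$ and $|e|\le\Delta$, the expression is
$$\frac{2\zeta^\top P(A_K\zeta+be)}{\zeta^\top(PG+GP)\zeta}<0.$$
Continuity near this set gives $\theta,\gamma,c,C_0$ for (3.5).

For (3.4), scale by $\max\{V(\xi),C_0\nu\}$ and enlarge $C_0$, using uniform continuity of $V$ near $\{V\le1\}$. ∎

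### 3.3. Fast actuators

For $m\in\mathcal A_M$, $\mu,s>0$ and bounded $f$,
$$|m_\mu|([0,s])\le\frac{Ms}{\mu},\qquad|m_\mu|([s,\infty))\le\frac{M\mu}{s},\qquad\Big|\int_0^t(m_\mu*f-f)\Big|\le M\mu\|f\|_\infty.\tag{3.6}$$
The second bound is Markov's inequality. The third holds because the integral equals $-\int\big(\int_{t-s}^tf\big)m_\mu(ds)$.

## 4. Design of supervised HOSMC

The feedback (3.2) is kept and the rule (3.3) is replaced. The floor descends along $\varphi$ until a test pulse shows that the loop is not ideal. It is then held near the measured response time, and the evidence is renewed about as late as exactness allows.

Fix a profile $\varphi$, a bound $M$, a tolerance $\epsilon\in(0,1)$ and a power of two $N\ge8H/\gamma$, where
$$H=2(M+1)U+6\Delta,\qquad\bar U=U+H,\qquad\bar\rho=\varphi(5).$$
The control is
$$u(t)=q(t)+p(t),\qquad q(t)=F(y(t),\rho(t)).\tag{4.1}$$
Each *slot* $[k,k+1]$, $k=0,1,\dots$, contains at most one pulse of $p$ and has a mode, *descent* or *hold*. The initial mode is descent, and $\rho(0)\in(0,\bar\rho]$.

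**Pulses.** Put $\sigma=\rho(k)/N^3$. A pulse has the sign of $q(k)$, taken positive if $q(k)=0$. Its modulus rises linearly from $0$ to a height $h$ on $[k,k+\sigma]$, stays there for a time $s$, and falls linearly to zero in time $\sigma$. On the plateau the controller evaluates
$$E(s)=\frac1s\Big|y_n(k+\sigma+s)-y_n(k+\sigma)-\int_{k+\sigma}^{k+\sigma+s}u\Big|.$$
The pulse raises an *alarm* if $E(\sigma)>(1+\epsilon)\Delta$, and is *silent* otherwise. There are two kinds of pulses.

* A *check* has $h=(1+2\epsilon)\Delta$ and $s=\sigma$.
* A *calibration* has $h=H$. Its length $s$ is the first of $\sigma,2\sigma,4\sigma,\dots$ for which $E(s)\le(1+\epsilon)\Delta$ or $Ns\ge\bar\rho$.

Since $s\le2/N$, every pulse ends before $k+\frac12$. Its area is at most $2Hs$.

**Schedule.** Let $k_c$ be the start of the last calibration, or $0$ if there was none. Let $k_a$ be the end of the last slot with an alarm.

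1. Slot $k$ has a calibration if $\operatorname{Var}(q;[k_c,k])\ge\Delta$, or if slot $k-1$ had a silent check.
2. Otherwise it has a check if its mode is hold and $k\ge k_a+T(\rho(k))-5$.
3. Otherwise it has no pulse.

The next slot has mode hold after an alarm, and mode descent after a silent calibration. In all other cases the mode is unchanged.

**Floor.** In hold, $\rho$ is constant. In descent, $\rho(t)=\varphi(T(\rho(k))+t-k)$. The only exception follows a calibration with an alarm. Then $\rho$ is continued affinely on $[k+\frac12,k+1]$ to
$$\rho(k+1)=\min\big\{\bar\rho,\ \text{the point of }[Ns,N^2s]\text{ nearest to }\rho(k)\big\}.\tag{4.2}$$

**Theorem 5.** *Let (3.1) hold. For all $m\in\mathcal A_M$, $\mu\ge0$, $d\in\mathcal D$ and bounded $w,\delta$ with $b^\top\delta\equiv0$, the closed loop with (4.1) has a unique global solution. The control satisfies $|u|\le\bar U$ and is continuous if $w$ is. If $(w,\delta)$ has level $\nu\ge\mu$ at all times, then*
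$$V(x(t))\le C\max\big\{V(x(0))-\theta ct,\ \min[\rho(0),\varphi(t)],\ \nu\big\},\tag{4.3}$$
*where $C$ depends only on the design. The controller is admissible and $\varphi$-exact.*

*Proof.* A slot has finitely many decision times, and $\rho$ is positive and Lipschitz on it. Between decisions, the closed loop is a causal locally Lipschitz equation with bounded input. Picard iteration gives existence and uniqueness, and hence (A2). The bound and continuity of $u$ follow from the construction.

We prove an estimate from any integer time $k_0$, after an arbitrary history. Assume that for $t\ge k_0$ equation (2.1) holds, $(w,\delta)$ has level $\nu$, and $v=u+\dot\pi$ with $|\pi|\le M\bar U\nu$. By (3.6), this covers the actuator (2.2) for $\mu\le\nu$.

*Step 1: alarms.* We have $E(s)\le\Delta+2(1+M\bar U)\nu/s$. Thus
$$E(s)>(1+\epsilon)\Delta\ \Rightarrow\ s<C_1\nu,\qquad C_1=\frac{2(1+M\bar U)}{\epsilon\Delta}.\tag{4.4}$$
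A calibration with an alarm has $s\ge2\sigma$ and $E(s/2)>(1+\epsilon)\Delta$. Hence every pulse with an alarm has $\sigma<C_1\nu$ and $s<2C_1\nu$, and $\rho\le C_1N^3\nu$ throughout its slot. The floor does not increase in other slots, so this bound persists after the first alarm.

*Step 2: before the first alarm.* Suppose that slots $k_0,\dots,k-1$ have no alarm. Put $T_0=T(\rho(k_0))\ge5$ and $j=\lceil k_0+T_0-5\rceil$. If the mode is still hold in slot $j$, that slot has a calibration, or a check followed by a calibration. So all slots from $j+2$ to $k-1$ are in descent, and
$$T(\rho(k))\ge T_0+\max\{0,k-j-2\}\ge k-k_0+2.$$
Silent pulses have $s=\sigma\le\rho(k)$. Together with Step 1, this gives for all $t\ge k_0$
$$\rho(t)+s\le C\max\{\psi(t),\nu\},\qquad\psi(t)=\min\{\rho(k_0),\varphi(t-k_0+1)\},\tag{4.5}$$
where $s$ is the plateau length in the current slot, or zero if it has no pulse.

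*Step 3: change of variables.* For each pulse, let $\tilde p$ be the rectangular signal of height $\gamma$ with the same starting time, sign and area. Put $\pi_p(t)=\int_{k_0}^t(p-\tilde p)$. In slot $k$, we have $|\pi_p|\le2Hs$, and $\pi_p$ vanishes after $k+2Hs/\gamma\le k+\frac12$. The variable $\xi=x-b(\pi+\pi_p)$ satisfies
$$\dot\xi=A\xi+b\big(F(\xi+\tilde w,\rho)+d+\tilde p\big)+\tilde\delta,\tag{4.6}$$
where $\tilde w=w+b(\pi+\pi_p)$ and $\tilde\delta=\delta+Ab(\pi+\pi_p)$. This pair has level
$$\tilde\nu(t)=(1+M\bar U)\nu+|\pi_p(t)|.\tag{4.7}$$

*Step 4: comparison.* By (3.5) and (4.5), $\frac d{dt}V(\xi)\le-c$ whenever $V(\xi)\ge C\max\{\psi,\nu\}$. Therefore
$$V(\xi(t))\le\max\Big\{V(\xi(k_0))-c(t-k_0),\ C\nu,\ \sup_{k_0\le t'\le t}\big[C\psi(t')-c(t-t')\big]\Big\}.$$
Since $\dot\varphi\to0$, the function $C\varphi(t')+ct'$ attains its maximum over $[0,t]$ at $t'=t$ for all large $t$. On bounded intervals $\varphi$ is bounded below. So the last supremum is at most $C'\psi(t)$. Applying (3.4) at $k_0$ and at $t$ yields
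$$V(x(t))\le C\max\{V(x(k_0))-\theta c(t-k_0),\ \psi(t),\ \nu\}.\tag{4.8}$$
With $k_0=0$, this proves (4.3) and (A3).

Finally, let $[t_0,t_1]$ be nominal and $|y(t_0)|\le R$. Continue the pair beyond $t_1$ as a solution of the ideal loop, and put $k_0=\lceil t_0\rceil$. On $[t_0,k_0]$ the output is bounded in terms of $R$. Apply (4.8) with $x=y$ and $\nu=0$. Its first term becomes negative after a time bounded in terms of $R$, and $\psi(t)\le\varphi(t-t_0)$. This gives (2.3). ∎

Estimate (4.3) is an ISS bound with initial data $(x(0),\rho(0))$. In particular, $\limsup|x_i(t)|\le C\nu^{r_i}$. These are the accuracy orders of homogeneous HOSMC [2, 6].

## 5. Main result

**Theorem 6.** *Let $\varphi$ be a profile with inverse $T$.*

**(a)** *For every $m\in\mathcal A_M$, every admissible $\varphi$-exact controller and every $L\ge0$,*
$$\liminf_{\mu\to0^+}T(\mu)\operatorname{Ch}_L(\mu)\ge\frac{4\Delta}{1+\|m\|}.$$
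*For an admissible finite-time exact controller, $\liminf_{\mu\to0^+}\operatorname{Ch}_L(\mu)>0$.*

**(b)** *Let (3.1) hold. For every $M$ and $\epsilon\in(0,1)$ there are $N$, $L$ and $\mu_0>0$ such that, for all $m\in\mathcal A_M$, the controller (4.1) satisfies*
$$\operatorname{Ch}_L(0)\le0,\qquad\operatorname{Ch}_L(\mu)\le\frac{(2+6\epsilon)\Delta}{T(\mu)}\quad(0<\mu\le\mu_0).$$

*Consequently, for every monotone actuator in $\mathcal A_M$,*
$$\inf_{\mathcal C,\,L}\ \limsup_{\mu\to0^+}T(\mu)\operatorname{Ch}_L(\mu)=2\Delta,$$
*where $\mathcal C$ ranges over the admissible $\varphi$-exact controllers.*

The lower bound rests on the following construction.

**Lemma 7.** *Let (A1) and (A2) hold, and let $0<\mu\le\mu_0$ and $0<a<\Delta$. Put $\alpha=a/(4M\bar U)$ and $c_a=a\alpha/4$, and take $\ell\ge\alpha\mu$. From any $x(0)$ there is a noise-free solution with smooth $d$ such that*
$$|d|\le a,\qquad\operatorname{Var}_td\le2a(1+t/\ell),\qquad|x_n(j\ell+\alpha\mu)|\ge c_a\mu\quad(j=0,1,\dots).$$
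*Suppose, in addition, that $|x_n(t)|<c_a\mu$ whenever $t$ is large and $[t-\tau,t]$ is nominal for this solution. Then every sufficiently late interval $I$ of length $\tau+2\ell$ satisfies*
$$\operatorname{osc}(u;I)\ge\omega:=\frac{2}{1+\|m\|}\Big(\Delta-a-\frac{2M\bar U\mu}{\ell}\Big).\tag{5.1}$$
*In particular,*
$$\operatorname{Ch}_L(\mu)\ge\frac{\omega}{\tau+2\ell}-\frac{2La}{\ell}.\tag{5.2}$$

*Proof.* Take a smooth $\beta$ supported in $[0,1]$, with $0\le\beta\le1$, integral $\frac12$ and variation $2$. Let
$$d(t)=a\sum_{j\ge0}\varsigma_j\,\beta\Big(\frac{t-j\ell}{\alpha\mu}\Big),\qquad\varsigma_j=\pm1.$$
The signs are chosen inductively. Once the solution is built on $[0,j\ell]$, the number
$$X_j=x_n(j\ell)+\int_{j\ell}^{j\ell+\alpha\mu}m_\mu*(u\mathbf 1_{[0,j\ell]})$$
is determined. Choose $\varsigma_j$ with $\varsigma_jX_j\ge0$, and continue the solution by (A2). By (3.6), the control issued after $j\ell$ contributes at most $M\alpha\bar U=a/4$ to $|v|$ on $[j\ell,j\ell+\alpha\mu]$. Hence
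$$|x_n(j\ell+\alpha\mu)|\ge a\alpha\mu/2-a\alpha\mu/4=c_a\mu.$$

The last part of $I$ of length $\ell$ contains a point $t^*=j\ell+\alpha\mu$. By hypothesis, $[t^*-\tau,t^*]$ is not nominal. Since $\dot x=Ax+b(u+e)$ with $e=v-u+d$, it contains a time $t$ with $|v(t)-u(t)|>\Delta-a$. Moreover, $[t-\ell,t]\subset I$.

Let $u_*$ be the midpoint of the range of $u$ on $I$. Then
$$|v(t)-u(t)|\le\int|u(t-s)-u_*|\,|m_\mu|(ds)+|u(t)-u_*|\le\frac{1+\|m\|}{2}\operatorname{osc}(u;I)+\frac{2M\bar U\mu}{\ell}.$$
This proves (5.1). Summing over consecutive intervals gives (5.2). ∎

*Proof of Theorem 6(a).* Take $x(0)=0$. Let $R$ come from (A3) and $\Theta$ from (2.3). Fix $a\in(0,\Delta)$. For small $\mu$, Lemma 7 applies with
$$\tau=T\big(c_a\mu/(2\Theta)\big)\sim T(\mu),\qquad\ell=\sqrt a\,T(\mu).$$
We may assume that $\operatorname{Var}_tu$ is finite for all $t$. It remains to count the return of the control after each excursion.

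Divide time into alternating intervals $I_j$ of length $\ell$ and $W_j$ of length $\tau+2\ell$. Let $\bar u_j$ be the mean of $u$ on $I_j$. From $u=\dot x_n-d-(v-u)$ and (3.6),
$$|\bar u_j|\le a':=a+(2R+2M\bar U\mu)/\ell .$$
For $t\in I_j$, $t'\in I_{j+1}$ and $t_1<t_2$ in $W_j$,
$$\operatorname{Var}_{t'}u-\operatorname{Var}_tu\ge|u(t)-u(t_1)|+|u(t_1)-u(t_2)|+|u(t_2)-u(t')|.$$
Average over $t$ and $t'$. By convexity and the triangle inequality, the averaged right side is at least $2|u(t_1)-u(t_2)|-2a'$. By (5.1), the mean of $\operatorname{Var}_tu$ over $I_j$ therefore increases by at least $2\omega-2a'$ at each late step. Thus
$$\operatorname{Ch}_L(\mu)\ge\frac{2\omega-2a'}{\tau+3\ell}-\frac{2La}{\ell}.$$
Since $\ell\to\infty$ as $\mu\to0$,
$$\liminf_{\mu\to0^+}T(\mu)\operatorname{Ch}_L(\mu)\ge\frac{4(\Delta-a)/(1+\|m\|)-2a}{1+3\sqrt a}-2L\sqrt a .$$
Now let $a\to0$.

For a finite-time exact controller, use (5.2) with $\ell=\tau=\tau_R$ and a fixed small $a$. ∎

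*Proof of Theorem 6(b).* Numbered constants do not depend on $N$, $\mu$, $m$ or the solution. First $N$ is chosen large, and then $\mu_0$ small. In particular, we require
$$N\ge16MC_1,\qquad\mu_0\le1/(8M),\qquad2C_1N^2\mu_0\le\bar\rho.$$
Fix a noise-free solution, so that $q$ is locally Lipschitz and (4.4) holds with $\nu=\mu$. Terms $O(1)$ are bounded in $t$ but may depend on the solution. Let $J_1(t)$ and $J_2(t)$ count the checks and calibrations started by time $t$. In Steps 1–5, $0<\mu\le\mu_0$.

*Step 1: a calibration measures $\mu$.* Earlier pulses end before $k-\frac12$. So on a plateau of length $s$ in slot $k$, (3.6) gives
$$|m_\mu*p|\le H|m_\mu|([0,2s])+H|m_\mu|([\tfrac12,\infty))\le2HM(s/\mu+\mu).\tag{5.3}$$
For $s\le\mu/(8M)$ this is at most $H/2$. Since $\dot y_n-u=m_\mu*q+m_\mu*p+d-q-p$, a calibration then has
$$E(s)\ge H/2-(M+1)U-\Delta=2\Delta>(1+\epsilon)\Delta.$$
Thus a calibration raises an alarm whenever $\sigma\le\mu/(8M)$.

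Every calibration with an alarm has $s<2C_1\mu$ by (4.4). The cap $\bar\rho$ is therefore inactive, both in its stopping rule and in (4.2). It follows that
$$\mu/(8M)<s<2C_1\mu.\tag{5.4}$$

*Step 2: the floor settles.* Suppose first that no calibration raises an alarm. Then the mode is always descent, there are no checks, and $\rho\to0$. By Step 1 there are only finitely many calibrations. Rule 1 of the schedule now gives $\operatorname{Var}_\infty q<\infty$. Hence $\operatorname{Var}_\infty u<\infty$, and the required bound holds for this solution.

Suppose from now on that some calibration raises an alarm. By (4.2) and (5.4), at the end of its slot
$$N\mu/(8M)\le\rho\le2C_1N^2\mu.\tag{5.5}$$
In this range $\sigma\le2C_1\mu/N\le\mu/(8M)$, so every later calibration raises an alarm too. The mode is hold forever, and (5.5) persists.

All the intervals $[Ns,N^2s]$ in (4.2) contain the point $2C_1N\mu$. Successive projections move $\rho$ monotonically towards this point, and each change is by a factor of at least two. Hence $\rho$ is eventually constant. Below, $\rho$ denotes its final value.

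*Step 3: the loop becomes linear.* Late pulses have area at most $4HC_1\mu$. By (4.7) and (5.5), $C_0\tilde\nu\le\theta\rho$ if $N$ is large. Lemma 4, applied to (4.6), then gives $V(\xi)\le\theta\rho$ and $V(x)\le\rho$ for all large $t$.

Put $z=D(1/\rho)x$ for all $t\ge0$. The function $f_0=q-Kz$ vanishes eventually, so it has finite total variation. We have
$$\rho\dot z=A_Kz+b\,(m_\mu*q-q+m_\mu*p+d+f_0).$$
With $g(t)=\rho^{-1}Ke^{A_Kt/\rho}b$, variation of constants gives
$$q=(m_\mu*g-g)*q+g*d+g*m_\mu*p+f_1,\qquad\operatorname{Var}_\infty f_1<\infty.$$
For some $C_2$, we have $\|g\|_1\le C_2$ and $\operatorname{Var}_\infty g\le C_2/\rho$. Since $\|g(\cdot-s)-g\|_1\le s\operatorname{Var}_\infty g$, for large $N$
$$\|m_\mu*g-g\|_1\le MC_2\mu/\rho\le8M^2C_2/N\le\tfrac12.$$
Each late pulse adds at most $(C_2/\rho)\,M\cdot4HC_1\mu\le32M^2HC_1C_2/N$ to the variation of $g*m_\mu*p$. Therefore
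$$\operatorname{Var}_tq\le2C_2\operatorname{Var}_td+\frac{C_3}{N}(J_1+J_2)+O(1).\tag{5.6}$$

*Step 4: counting calibrations.* Put $f=m_\mu*q+d=\dot x_n-m_\mu*p$. Consider a check in a late slot $S=[k,k+1]$. On $S$ we have $|x_n|\le C\rho$. By (3.6),
$$\Big|\int_Sm_\mu*p\Big|\le4HC_1\mu+2MH\mu.$$
Hence $|\int_Sf|\le C\mu$, where $C$ may depend on $N$. It follows that $|f|\le\operatorname{Var}(f;S)+C\mu$ on $S$.

On the plateau, $\dot y_n-u=f+m_\mu*p-(q+p)$. The pulse has the sign $\varsigma$ of $q(k)$, so
$$\varsigma(q+p)\ge(1+2\epsilon)\Delta-\operatorname{Var}(q;S).$$
Using (5.3) with $\sigma/\mu\le2C_1/N$, we obtain
$$E(\sigma)\ge(1+2\epsilon)\Delta-\operatorname{Var}(q;S)-\operatorname{Var}(f;S)-\frac{4HMC_1}{N}-C\mu .$$
Choose $N$, and then $\mu_0$, so that the last two terms total at most $\epsilon\Delta/2$. A silent check then forces
$$\operatorname{Var}(q;S)+\operatorname{Var}(f;S)\ge\epsilon\Delta/2.$$

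Every calibration follows either a silent check or a new increment $\Delta$ of the variation of $q$. Since $\operatorname{Var}_tf\le M\operatorname{Var}_tq+\operatorname{Var}_td$,
$$J_2\le C_4(\operatorname{Var}_tq+\operatorname{Var}_td)+O(1).\tag{5.7}$$

*Step 5: summation.* For $N\ge2C_3C_4$, (5.6) and (5.7) give
$$\operatorname{Var}_tq\le(4C_2+1)\operatorname{Var}_td+\frac{2C_3}{N}J_1+O(1).$$
Also, $\operatorname{Var}_tu\le\operatorname{Var}_tq+2(1+2\epsilon)\Delta J_1+2HJ_2$. Take $N$ so large that $2C_3(1+2HC_4)/N\le\epsilon\Delta$. Then, with $L$ depending only on $C_2$, $C_4$ and $H$,
$$\operatorname{Var}_tu\le L\operatorname{Var}_td+(2+5\epsilon)\Delta J_1+O(1).$$
Each check is followed by an alarm in its own slot or in the next one. By rule 2 and (5.5), consecutive checks are at least $T(2C_1N^2\mu)-4$ apart. This quantity is asymptotic to $T(\mu)$, so reducing $\mu_0$ gives the claimed bound.

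*Step 6: the ideal actuator.* Let $\mu=0$. By (4.4) there are no alarms, and hence no checks. Thus $\rho(t)=\varphi(t+T(\rho(0)))$, and $\dot\rho$ increases to zero. Every pulse has $s=\rho(k)/N^3$.

In slot $k$, both $p$ and $\pi_p$ are supported in $[k,k+\rho(k)]$, where $\rho\ge\rho(k)/2$ for large $k$. So $|\pi_p|\le4H\rho/N^3$, and each late pulse has $\int|p|/\rho\le4H/N^3$. For large $N$, Lemma 4 and $\dot\rho\to0$ again give $V(\xi)\le\theta\rho$ and $V(x)\le\rho$ eventually.

From then on, $z=D(1/\rho(t))x$ is bounded, $q=Kz$, and
$$\rho\dot z=A_Kz-\dot\rho Gz+b(d+p).$$
The time change $dt/\rho$ preserves variations and turns this into a stable time-invariant system with inputs $\dot\rho Gz$, $d$ and $p$. Since $\dot\rho$ is monotone and bounded, for any late $t_1$
$$\operatorname{Var}(z;[t_1,t])\le C_5\big(|\dot\rho(t_1)|\operatorname{Var}(z;[t_1,t])+\operatorname{Var}_td+J_2/N^3\big)+O(1).$$
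Here $J_2\le\operatorname{Var}_tq/\Delta$. For large $t_1$ and $N$, the first and third terms are absorbed in the left side. After enlarging $L$,
$$\operatorname{Var}_tu\le(1+2H/\Delta)\operatorname{Var}_tq\le L\operatorname{Var}_td+O(1).$$
This proves (b). The last assertion of the theorem follows from (a), (b) and Theorem 5. ∎

Part (a) uses Definition 2 only for noise-free histories of the ideal plant in which the matched disturbance has at times exceeded $\Delta$. The lower bound is therefore the cost of recovering from such episodes.

The next result shows that a continuous control signal does not by itself bring the chattering close to this bound.

**Proposition 8.** *Let (3.1) hold. For all $\chi>1$, $\eta>0$, $m\in\mathcal A_M$ and $L\ge0$, there is $c_*>0$ such that the delayed HOSMC (3.2), (3.3) has $\operatorname{Ch}_L(\mu)\ge c_*/\mu$ for all small $\mu>0$.*

*Proof.* Carry out the construction of Lemma 7 with $\bar U=U$, $\ell=8MU\mu/\Delta<\eta$, a small $a\le\Delta/4$, and $x(0)\ne0$. It makes $x$ nonzero at times at most $\ell$ apart. Inductively, the floor stays positive, so all the required continuations exist as classical solutions.

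Put $\xi=x-b\int_0^t(v-u)$, $\nu=MU\mu$ and $W=\max\{V(\xi),C_0\nu\}$. Then (4.6) holds with $\tilde p=0$ and level $\nu$. By (3.4), $V(x)\le W/\theta$. Hence $\theta\rho(t)\le e^{1-\chi}\max_{[t-\eta,t]}W$ for $t\ge\eta$. By (3.5), almost everywhere
$$W(t)>\max\Big\{e^{1-\chi}\max_{[t-\eta,t]}W,\ C_0\nu\Big\}\ \Rightarrow\ \dot W(t)\le-c.$$
This Razumikhin condition shows first that $W\le\max_{[0,\eta]}W$. It then gives $\limsup W\le\max\{e^{1-\chi}\limsup W,\ C_0\nu\}$. Thus eventually $V(x)\le C\mu$ and $\rho\le(C\mu)^\chi$, with $C=2C_0MU/\theta$.

On a nominal interval, (3.5) applies to $x$ itself with level zero. At the end of a late nominal interval of length $\tau=C\mu/c$, we therefore have $V(x)\le(C\mu)^\chi$. Since $\chi>1$, this gives $|x_n|<c_a\mu$ for small $\mu$.

In (5.2) we now have $\omega\ge\Delta/(1+M)$, and both $\tau$ and $\ell$ are multiples of $\mu$ that do not depend on $a$. Fixing $a$ small enough completes the proof. ∎

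For a pure delay, a qualitative obstruction remains without any rate of convergence or bound on the control. Say that a controller *rejects* a signal $e$ if $y\to0$ for all its pairs with $\dot y=Ay+b(u+e)$ on $\mathbb R_+$.

**Proposition 9.** *Let $v(t)=u(t-\mu)$ with $\mu>0$. Suppose that the controller has locally bounded outputs and satisfies (A2) for this $\mu$. For every $a\in(0,\Delta)$ there is a noise-free solution with smooth $d$, $|d|\le a$, such that:*

1. *If the controller rejects all locally bounded $e$ that eventually satisfy $|e|\le\Delta$, then $\limsup_{t\to\infty}|u(t)-u(t-\mu)|\ge\Delta-a$.*
2. *If the controller rejects all bounded $e$, then $u$ is unbounded.*

*Proof.* Take $d(t)=a\sum_j\varsigma_j\beta(t/\mu-j)$. At time $j\mu$, the signal $v$ is already determined up to $(j+1)\mu$. So the signs can be chosen to give $|x_n((j+1)\mu)|\ge a\mu/2$ for all $j$. The controller therefore does not reject $e=u(\cdot-\mu)-u+d$, and both claims follow. ∎

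The second claim applies to any such adaptive SMC that is exact without knowing a bound on the disturbance. Its control can be made unbounded by an arbitrarily small delay and an arbitrarily small disturbance.

## 6. Example

For $n=1$, take $K=-1$ and $P=U^{-2}$ with $U>\Delta$. Then (3.1) holds, $V(y)=|y|/U$, and
$$F(y,\rho)=-U\operatorname{sat}\big(y/(U\rho)\big).$$
Both (3.3) and the supervisor of Section 4 thus adjust the width of an ordinary boundary layer. By the proof of Proposition 8, rule (3.3) shrinks it to $O(\mu^\chi)$, far below the scale of the actuator. After its first alarm, the supervisor keeps it proportional to $\mu$.

For any $n$ and any monotone actuator, the results compare as follows when $\mu\to0$.

| Requirement or controller | Chattering rate |
|---|---|
| Exponential recovery, $\varphi=e^{-\kappa t}$ | optimum $\sim 2\kappa\Delta/\ln(1/\mu)$ |
| Hyperexponential recovery, $\varphi=\exp(1-e^{\kappa t})$ | optimum $\sim 2\kappa\Delta/\ln\ln(1/\mu)$ |
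| Finite-time recovery | bounded away from zero |
| Delayed HOSMC (3.2), (3.3) | at least $c_*/\mu$ |

In the first two rows, the optimum is meant as the infimum in Theorem 6.

## 7. Conclusions

For integrator chains with fast monotone actuators, the least chattering of admissible exact controllers is asymptotically one pulse of height $\Delta$ per recovery time. This level is approached by a continuous ILF controller that is ISS and retains the usual accuracy orders.

The upper bound concerns the long-run noise-free regime. It does not bound the variation during transients or the variation induced by noise. The weight $L$ depends on $\epsilon$, and the design constants have not been optimized or tested numerically. For nonmonotone actuators, the two bounds differ by the factor $(1+\|m\|)/2$. Closing this gap, and attaining the bound when only $x_1$ is measured, remain open.

## References

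[1] V. Utkin, Variable structure systems with sliding modes, *IEEE Trans. Automat. Control*, 22 (1977), pp. 212–222.

[2] A. Levant, Homogeneity approach to high-order sliding mode design, *Automatica*, 41 (2005), pp. 823–830.

[3] I. Boiko and L. Fridman, Analysis of chattering in continuous sliding-mode controllers, *IEEE Trans. Automat. Control*, 50 (2005), pp. 1442–1446.

[4] U. Pérez-Ventura and L. Fridman, Is it reasonable to substitute discontinuous SMC by continuous HOSMC?, arXiv:1705.09711, 2017.

[5] I. Boiko, Chattering in sliding mode control systems with boundary layer approximation of discontinuous control, *Internat. J. Systems Sci.*, 44 (2013), pp. 1126–1133.

[6] A. Levant and L. Fridman, Accuracy of homogeneous sliding modes in the presence of fast actuators, *IEEE Trans. Automat. Control*, 55 (2010), pp. 810–814.

[7] A. Levant, Chattering analysis, *IEEE Trans. Automat. Control*, 55 (2010), pp. 1380–1389.

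[8] D. Efimov, A. Polyakov, L. Fridman, W. Perruquetti, and J.-P. Richard, Delayed sliding mode control, *Automatica*, 64 (2016), pp. 37–43.

[9] M. Labbadi, D. Efimov, and L. Fridman, Robustness of delayed higher order sliding mode control, arXiv:2512.18018, 2025.

[10] A. Polyakov, D. Efimov, and W. Perruquetti, Finite-time and fixed-time stabilization: Implicit Lyapunov function approach, *Automatica*, 51 (2015), pp. 332–340.

[11] A. Polyakov, D. Efimov, and W. Perruquetti, Robust stabilization of MIMO systems in finite/fixed time, *Internat. J. Robust Nonlinear Control*, 26 (2016), pp. 69–90.

[12] M. Zapf, B. Andritsch, L. Fridman, and M. Horn, Implicit discretization of PID-like sliding-mode control with third-order output accuracy, arXiv:2611.17863, 2026.

[13] M.-S. Chen, Y.-R. Hwang, and M. Tomizuka, A state-dependent boundary layer design for sliding mode control, *IEEE Trans. Automat. Control*, 47 (2002), pp. 1677–1681.

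[14] R. Brockett and D. Liberzon, Quantized feedback stabilization of linear systems, *IEEE Trans. Automat. Control*, 45 (2000), pp. 1279–1289.

[15] R. Seeber and H. Haimovich, Optimal robust exact differentiation via linear adaptive techniques, *Automatica*, 148 (2023), 110725.
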